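# A Minimax Theory of Task Arithmetic Using Early Stopping: Why a Few Rounds of Merging Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuned language models are routinely combined by adding their task vectors. Kernel theory explains this for orthogonal tasks. It does not say how many tasks a finite model can absorb, whether another merging rule would do better, or how often tuning and merging must be repeated to equal joint training. We answer these questions, up to logarithmic factors, in a kernel model with $m$ tasks and $D$ Gaussian trainable directions.

For every positive kernel spectrum, being limited to $R$ rounds has the same effect as stopping single-task gradient descent at an explicit time. Each further round updates this time through the local Rademacher complexity of the kernel, with $D/m$ in place of the sample size. The lower bound covers all interactive procedures with a given bit budget.

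For eigenvalues $i^{-2\beta}$ with $1/2<\beta\le1$, $N$ samples per task, and messages the size of a task vector, the minimax risk is
$$N^{-\frac{2\beta}{2\beta+1}}+(m/D)^{2\beta(1-q^R)},\qquad q=1-\frac1{2\beta}.$$
Adding early-stopped task vectors attains it, and order $\log\log D$ rounds are necessary and sufficient to match joint training. In a single round, addition is optimal exactly when $\beta\le1$.

## 1 Introduction

A pretrained large language model is often fine-tuned separately on many tasks, and the results are then merged. The simplest method is task addition, which adds the parameter displacements of the fine-tuned models (Ilharco et al., 2023). When one merge is not accurate enough, tuning and merging are repeated for several rounds (Zhou et al., 2024; Im et al., 2026). Why should adding vectors a few times compete with training on all tasks jointly?

Sun and Raskutti (2026) study fine-tuning through early stopping and the neural tangent kernel (NTK). They relate the single-task rate to the eigenvalue decay exponent $\beta$, which they measure between $0.51$ and $0.62$ for GPT-Neo. Separately, they show that two task vectors can be added when the tasks are orthogonal for the limiting kernel. In a finite model this orthogonality is approximate, and the errors accumulate over tasks. We show that the eigenvalues governing early stopping also determine how much of this error any procedure can remove.

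We work with regression in a linearized model. The contributions are as follows.

1. We bound the risk of iterated task addition for an arbitrary spectrum and arbitrary targets. The stopping times come from iterating the kernel complexity function (Theorem 1).
2. We prove a matching lower bound for every interactive protocol with a given number of rounds and bits. It holds target by target and places no restriction on the messages (Lemma 1 and Theorem 2).
3. For polynomial decay we obtain the minimax rate jointly in samples, tasks, parameters, bits and rounds. The optimality of plain addition has a threshold at $\beta=1$ (Theorem 3 and Corollary 1).
4. We determine the number of rounds needed to match joint training, including its leading constant (Corollary 2). For the exponents measured on GPT-Neo, three rounds recover over 99% of the joint-training exponent.

## 2 RELATED WORK

**Early stopping theory.** Raskutti et al. (2014) stop kernel gradient descent at a time defined by the local Rademacher complexity of Mendelson (2002). Sun and Raskutti (2026) apply this rule to fine-tuning. Both use the complexity function in one equation that balances bias and noise. Here its successive iterates appear, and they describe interference between tasks.

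**Kernel view of neural networks.** Wide networks are approximated by their linearizations (Jacot et al., 2018). To represent finite model size, we use the Gaussian sketch of a limiting kernel that is standard in work on scaling laws (Maloney et al., 2022; Lin et al., 2024). Those papers treat one task.

**Task vector theory.** Ortiz-Jimenez et al. (2023) and H. Li et al. (2025) give conditions under which addition succeeds. Interference between superposed models is studied by Cheung et al. (2019). Wang et al. (2025) and Q. Li et al. (2026) analyze how merging deteriorates as experts are added. Cao et al. (2026) bound hidden-state distortion under linear mode connectivity. To our knowledge, no earlier work gives a minimax rate for merging in terms of the spectrum and the number of rounds.

The ingredients of our procedure have precedents. Zhou et al. (2024) alternate tuning and merging, Xia et al. (2024) train a fresh adapter at each stage, and Jin et al. (2023) merge using second-moment information. The stopping schedule and its optimality are our contribution.

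**Communication lower bounds.** Arjevani and Shamir (2015) prove multi-round lower bounds under a structural assumption on the algorithm, and a one-round bound without it. Braverman et al. (2016) and Ghadiri et al. (2024) bound total communication. Celentano et al. (2020) identify the optimal error after each iteration among first-order methods in proportional asymptotics. We need a bound for unrestricted messages that is sharp at polynomially small errors.

Our proof removes rounds one at a time, as in pointer chasing (Nisan and Wigderson, 1993). It also uses an idea of Marsden et al. (2022): a short message cannot determine many well-separated approximate null vectors of a random matrix. Lemma 1 extends this idea from vectors to ellipsoids that contain them, which makes the induction sharp.

## 3 BASIC SETUP AND PRELIMS

### 3.1 Statistical framework

There are $m$ tasks and a pretrained model $f_{\rm PT}$. Task $t$ has $N$ independent samples from
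$$Y=f_t(X)+\varepsilon,\qquad X\sim P_t .$$
Samples of different tasks are independent. The risk of a merged model $f_\theta$ is
$$\mathcal E(\theta)=\frac1m\sum_{t=1}^m\|f_\theta-f_t\|_{L^2(P_t)}^2 .$$

### 3.2 Network structure

Let $\phi_t(X)\in\ell^2$ be the feature map of the limiting NTK on task $t$, written in the eigenbasis of its second moment:
$$\mathbb E\,\phi_t\phi_t^\top=\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\dots),\qquad\lambda_1\ge\lambda_2\ge\cdots .$$
All tasks share one parameter $\theta\in\mathbb R^D$. On task $t$, the model is
$$f_\theta(X)=f_{\rm PT}(X)+\langle\phi_t(X),G_t\theta\rangle . \tag{1}$$
The $G_t$ are independent $\infty\times D$ arrays of independent $\mathcal N(0,1/D)$ entries, independent of the data. We write
$$p=D/m$$
for the number of parameters per task.

Model (1) describes linearized fine-tuning along $D$ Gaussian directions when the limiting kernel satisfies the orthogonality assumption of Sun and Raskutti (2026, Assumption 5.1). Fine-tuning along random directions is used by Aghajanyan et al. (2021). Limiting orthogonality holds, for example, when tasks use separate output heads, since the NTK of Jacot et al. (2018) is diagonal in the outputs. The tasks are not orthogonal in the finite model (1).

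### 3.3 Merging protocols

An **$(R,b)$-protocol** has $R$ rounds. In each round, every task writes one message on a public board.

- A message may be any function of the board and the task's private input, which consists of its data, $G_t$, and private randomness.
- The speaking order and message lengths are fixed in advance. The order may change between rounds, and public randomness is allowed.
- Each task writes at most $bD$ bits in total.
- The output $\widehat\theta$ is any function of the board.

This includes every data-free rule for merging task vectors, and rules that use extra statistics within the budget. It also includes $R$ passes of sequential fine-tuning, in which each task hands the weights and optimizer state to the next.

### 3.4 Kernel complexity and stopping times

Define
$$\operatorname{tail}(k)=\sum_{i>k}\lambda_i,\qquad d(\omega)=\sum_i\min\{\lambda_i/\omega,1\},\qquad \Psi_p(\omega)=\frac1p\sum_i\min\{\lambda_i,\omega\}.$$
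Thus $\Psi_p(\varrho^2)$ is the squared local Rademacher complexity at radius $\varrho$ and sample size $p$.

For $p\ge1$ and $b\ge0$, set
$$\omega_1(p,b)=\min\Big\{\frac{\operatorname{tail}(k)}{u-k}:\ k\in\mathbb Z_{\ge0},\ k<u\le p,\ ku\le bp\Big\}, \tag{2}$$
$$\omega_{r+1}(p,b)=\Psi_p\big(\omega_r(p,b)\big). \tag{3}$$
In (2), $u$ is the number of parameters used per task, and $k$ is the number of eigendirections each task discloses.

Since $p\Psi_p(\omega)=\min_k\{k\omega+\operatorname{tail}(k)\}$, for $\omega>0$ we have
$$\Psi_p(\omega)\le\omega\iff\omega\ge\omega_\infty(p):=\min_{k<p}\frac{\operatorname{tail}(k)}{p-k}.$$
Hence $\omega_r(p,b)$ decreases to $\omega_\infty(p)$. It equals $\omega_\infty(p)$ for every $r$ when $b=p$.

The *time* of a gradient descent run is its step size multiplied by its number of steps. The usual bound on the squared bias at time $1/\omega$, for a target with coefficients $w_t$, is
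$$\mathcal B_t(\omega)=\sum_i\min\{\lambda_i,\omega\}\,w_{t,i}^2 .$$

## 4 THEORETICAL GUARANTEES

We first show that $R$ rounds attain the single-task risk bound for any time up to about $1/\omega_R$. We then show that no protocol can go further. In this section and Appendix A, $C$ and $c$ denote universal positive constants.

### 4.1 Assumptions

**Assumption 4.1.** For each task, $f_t-f_{\rm PT}=\langle\phi_t,w_t\rangle$ for a fixed $w_t\in\ell^2$.

Writing $\|v\|_\Lambda^2=\sum_i\lambda_iv_i^2$, this gives $\mathcal E(\theta)=m^{-1}\sum_t\|G_t\theta-w_t\|_\Lambda^2$.

**Assumption 4.2.** All $\lambda_i$ are positive, $\sum_i\lambda_i=1$, and $\|\phi_t(X)\|^2\le\kappa$ almost surely.

**Assumption 4.3.** The noise satisfies $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$.

### 4.2 Iterated task addition

Let $C_0$ be a sufficiently large universal constant and put $p^-=p/(C_0R)$. Fix $b\ge0$, and let $(k,u)$ attain (2) for $(p^-,b)$. Given a level $\omega\ge\omega_R(p^-,b)$, define
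$$\mu_r=\max\{\omega,\ \omega_{R+1-r}(p^-,b)\}. \tag{4}$$

Reserve disjoint parameter blocks of sizes $D_r=\lfloor D/R\rfloor$ for $r<R$ and $D_R=\lfloor C_0mu\rfloor$. Multiply the features of block $r$ by $\sqrt{D/D_r}$, which amounts to changing its learning rate. Round $r$ has two steps.

1. Starting from the current merged model, each task runs gradient descent on half its mean squared training error, updating block $r$ only. The step size is at most the inverse of the largest Hessian eigenvalue and depends on the data only through that eigenvalue. The task stops at time $1/\mu_r$ and reports its task vector $\tau_t$.
2. The sum $\sum_t\tau_t$ is added to the model.

When $b=0$ we have $k=0$, and this is the whole procedure. We call it **plain addition**. For $R=1$ it is ordinary task addition.

When $k\ge1$, the last round includes a correction. Each task also reports the first $2k$ rows $F_t$ of its rescaled last block of $G_t$. Stack these matrices into $F$, and replace the last update by
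$$\sum_t\tau_t-F^+\Big(F_t\sum_{t'\ne t}\tau_{t'}\Big)_{t\le m}, \tag{5}$$
where $F^+$ is the pseudoinverse.

**Theorem 1 (Upper bound).** *Suppose Assumptions 4.1–4.3 hold, $R\le m$, and $p^-\ge1$. If*
$$\max\Big\{\omega_R(p^-,b),\ \frac{C\kappa\log(2Nm)}N\Big\}\le\omega\le1,$$
*then with probability at least $0.9$,*
$$\mathcal E(\widehat\theta)\le C^R\Big[\frac1m\sum_t\mathcal B_t(\omega)+\frac{\sigma^2d(\omega)}N\Big]. \tag{6}$$
*Each task sends at most $(1+2b)D$ real numbers. If $\sigma\le1$ and all $\|w_t\|\le1$, each number may be rounded to $CR\log(\kappa D/\omega)$ bits, at the cost of adding $\omega$ inside the brackets.*

The bracket in (6) is the standard bias–variance bound for a task trained alone.

*Proof sketch.* Suppose each task adds a vector of squared norm $v$. Every eigen-coordinate of another task is then perturbed with variance about $v/p$. Leaving coordinate $i$ wrong costs $\lambda_i$ per unit of squared error. Repairing it with $r$ remaining rounds costs $\omega_r$ per unit. Choosing the cheaper option in each coordinate gives total cost $v\Psi_p(\omega_r)$, which is (3). Appendix A.2 gives the proof.

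### 4.3 A lower bound for all protocols

The main tool is the following lemma. Let $\mathbb B$ be the Euclidean unit ball, and measure information in nats.

**Lemma 1 (Round elimination).** *Let $Z$ be an $n\times D$ standard Gaussian matrix, and let $\Pi$ be discrete with $I(Z;\Pi)\le M$. Let a subspace $\mathcal V\subseteq\mathbb R^D$ and a $D\times D$ matrix $K$ be jointly independent of $Z$ given $\Pi$. Fix $\rho>0$, $0<\delta<1/2$ and $\Gamma\ge nD/\delta$. Suppose that almost surely*
$$1+\dim\mathcal V+\frac{n\|K\|_F^2}{\rho^2}\le\frac n{12\log\Gamma}, \tag{7}$$
*and that either $K\equiv0$ or $M\le\delta n^2/8$.*

*Then there is a subspace $\mathcal W$, determined by $Z$, $\Pi$ and fresh randomness, with*
$$\dim\mathcal W\le C\delta^{-2}(1+M/n)\log\Gamma,$$
*such that the following holds with probability at least $1-5\delta$. Every $\theta\in\mathcal V+K\mathbb B$ with $\|Z\theta\|\le\rho$ and $\|\theta\|\le\Gamma\rho$ satisfies*
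$$\operatorname{dist}(\theta,\mathcal W)\le C\rho/\sqrt n .$$
*If $Z$ is independent of $(\mathcal V,K)$, one may take $\mathcal W=\{0\}$.*

The subspace $\mathcal W$ is built without seeing the realized $(\mathcal V,K)$. An ellipsoid that depends on later messages can therefore be replaced by one that does not.

**Theorem 2 (Lower bound).** *Suppose Assumptions 4.1 and 4.2 hold, $D$ exceeds a universal constant, $R+2\le m\le D$, and $1\le b\le p$. Put $\ell=(R+2)\log(D/\lambda_{6D})$. For all fixed targets, every $(R,b)$-protocol satisfies, with probability at least $0.9$,*
$$\mathcal E(\widehat\theta)\ \ge\ \ell^{-4}\min_t\mathcal B_t\big(\omega_R(\ell^{16}p,\ell^{16}b)\big). \tag{8}$$
*This holds even if the protocol knows all targets and input distributions. For $b=p$, the bound holds simultaneously for all $\theta\in\mathbb R^D$, and so applies to joint training.*

*Proof sketch.* Choose $R+2$ groups of tasks and read the board backwards.

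1. Small risk on the first group confines $\widehat\theta$ to an ellipsoid that is determined when that group last speaks. Its size gives (2).
2. The next group last spoke before this ellipsoid was determined. Lemma 1 produces an ellipsoid determined one round earlier, whose size follows (3).
3. After $R$ steps, the ellipsoid is independent of the two remaining groups. It is too small to contain a parameter that fits them.

Appendices A.3 and A.4 give the proofs.

**Remark 4.1.** With a common target profile and unlimited data, Theorems 1 and 2 identify the optimal risk as $\mathcal B(\omega_R(p,b))$. They differ by logarithmic changes in $p$, $b$ and the risk, by numerical precision, and by the factor $C^R$. We have not optimized the logarithmic powers.

## 5 Specific merging settings

In this section and the next, $\lambda_i\asymp i^{-2\beta}$ with $\beta>1/2$, and the noise is standard Gaussian. Constants may depend on $\beta$, $\kappa$ and the constants in the decay condition. Put
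$$q=1-\frac1{2\beta}.$$

### 5.1 Polynomial eigenvalue decay

Let $\mathfrak M_{R,b}$ be the infimum of the risks that an $(R,b)$-protocol can guarantee with probability $0.9$ for all targets with $\|w_t\|\le1$.

**Theorem 3 (Minimax rate).** *Let $D$ be sufficiently large, $m\ge R+2$, and $C_1R\log D\le b\le p$ for a sufficiently large constant $C_1$. Define*
$$\mathfrak r=N^{-\frac{2\beta}{2\beta+1}}+p^{-2\beta}\Big(\frac pb\Big)^{\min\{2\beta-1,\,\beta\}\,q^{R-1}}. \tag{9}$$
*Then*
$$(R\log D)^{-C}\,\mathfrak r\ \le\ \mathfrak M_{R,b}\ \le\ C^R(R\log D)^C\,\mathfrak r .$$
*Up to the same factors, joint training has minimax risk $N^{-2\beta/(2\beta+1)}+p^{-2\beta}$, and plain addition attains*
$$N^{-\frac{2\beta}{2\beta+1}}+p^{-\gamma_R},\qquad\gamma_R=2\beta(1-q^R). \tag{10}$$

Suppose $\beta\le1$ and $b$ is polylogarithmic, so that messages have about the size of a task vector. Then (9) and (10) agree. Plain addition therefore has the optimal exponent for every fixed number of rounds.

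### 5.2 Addition in a single round

Call a one-round rule *additive* if it outputs $\sum_t\tau_t$, where $\tau_t$ is any function of task $t$'s private input and public randomness. This allows arbitrary local training, scaling and pruning.

**Corollary 1.** *Take $R=1$ and $b=C_1\log D$ in Theorem 3. Up to logarithmic factors, the minimax risks over additive rules and over all protocols are, respectively,*
$$N^{-\frac{2\beta}{2\beta+1}}+\frac mD\qquad\text{and}\qquad N^{-\frac{2\beta}{2\beta+1}}+\Big(\frac mD\Big)^{\max\{1,\beta\}}.$$

Thus addition is rate-optimal for all $N$, $m$ and $D$ exactly when $\beta\le1$. For faster decay it is better to train only about $\sqrt{mD}$ parameters and spend the remaining bits on the correction (5).

## 6 Practical Insights

### 6.1 A few rounds are enough

**Corollary 2.** *Fix $\epsilon>0$. Suppose $\log D\le m\le D^{1-\epsilon}$, $b=(\log D)^2$ and $N\ge p^{2\beta+1}$. For every sufficiently large constant $A$, the least $R$ with $\mathfrak M_{R,b}\le(\log D)^Ap^{-2\beta}$ is*
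$$(1+o(1))\,\frac{\log\log D}{\log(1/q)} .$$
*Plain addition attains this number of rounds.*

Each round multiplies the gap to the joint-training exponent by $q$, which is small when $\beta$ is near $1/2$. The table evaluates (10) at three exponents reported by Sun and Raskutti (2026).

| $\beta$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | Joint training |
|---|---|---|---|---|
| 0.51 (RTE) | 1 | 1.020 | 1.020 | 1.020 |
| 0.55 (MRPC) | 1 | 1.091 | 1.099 | 1.100 |
| 0.62 (Amazon Reviews) | 1 | 1.194 | 1.231 | 1.240 |

### 6.2 Later rounds stop earlier

For plain addition with fixed $R$, schedule (4) uses times of order
$$p^{\gamma_R},\ p^{\gamma_{R-1}},\ \dots,\ p,$$
each capped by the single-task stopping time. A long first round is affordable because later rounds repair its interference. The last round has no such repair, so its time is at most of order $D/m$ however large the dataset is.

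### 6.3 How many tasks can be merged

Suppose $\beta\le1$ and messages have the size of a task vector. Up to logarithmic factors, $R$ rounds preserve the single-task rate exactly when
$$m\lesssim D\,N^{-1/((2\beta+1)(1-q^R))}.$$
One round supports $DN^{-2\beta/(2\beta+1)}$ tasks, and joint training supports $DN^{-1/(2\beta+1)}$. The two exponents meet as $\beta\downarrow1/2$.

## 7 DISCUSSION

The kernel complexity function determines both when one task should stop training and how accurately many tasks can be merged. Its iterates give the optimal error after each round, and its fixed point gives the error of joint training.

The results concern the linearized Gaussian model (1), and we report no new experiments. The lower bound uses the fact that a task's features are expensive to describe. In full fine-tuning, a dataset may take fewer bits than a task vector, and then the budget is not restrictive. A round visits each task once, so training that interleaves individual examples counts as many rounds. Tasks that overlap in the limiting kernel are outside the model and remain a natural next case.

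## Appendix A Theoretical Results

### A.1 Standard facts

**(F1)** (Gordon, 1985; Davidson and Szarek, 2001.) For a standard Gaussian array $Z$ and fixed Hilbert–Schmidt operators $A,K$, with probability at least $1-e^{-v^2/2}$,
$$\|AZK\|\le\|A\|\|K\|_F+\|A\|_F\|K\|+v\|A\|\|K\|.$$
If $Z$ is $n\times j$ with $n\ge j$, then $\sigma_{\min}(Z)\ge\sqrt n-\sqrt j-v$ with the same probability.

**(F2)** Chernoff's bound gives $\mathbb P(\chi_n^2\le an)\le(ea)^{n/2}$. It also gives $\mathbb P(\sum_i\pi_i\xi_i^2\le a)\le\sqrt{ea}$ for probability weights $\pi_i$ and independent standard normal $\xi_i$.

**(F3)** (Talagrand, 1996.) A random vector whose law has relative entropy $h$ with respect to the standard Gaussian can be coupled with a standard Gaussian at expected squared distance at most $2h$.

**(F4)** For probability measures $\mathbb P,\mathbb Q$ and an event $E$, data processing gives
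$$\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+1 .$$

**(F5)** Let $\widehat\Lambda$ be the empirical second moment of $N$ features. If $C\kappa\log(N/\delta)/N\le\omega\le1$ and $\delta\le1/2$, then $\Lambda\preceq2\widehat\Lambda+\omega I$ with probability at least $1-\delta$. This is the operator Bernstein inequality (Minsker, 2017), applied after conjugation by $(\Lambda+\omega I)^{-1/2}$.

Infinite Gaussian arrays appear only after multiplication by independent Hilbert–Schmidt operators, so the expressions below are well defined almost surely.

### A.2 Proof of Theorem 1

Put $\nu=\sigma^2d(\omega)/N$ and $c_0=2/C_0$. We have $\omega=\mu_1\le\dots\le\mu_R\le1$. Since $\omega\ge\omega_\infty(p^-)$, Section 3.4 gives $d(\mu_r)\le p^-$ and $\Psi_{p^-}(\mu_{r+1})\le\mu_r$. Also $d(\mu_R)\le k+\operatorname{tail}(k)/\mu_R\le u$. Therefore
$$\max\{1,k,d(\mu_r)\}\le\frac{c_0D_r}m,\qquad \mu_{r+1}d(\mu_{r+1})\le\frac{c_0D_r}m\mu_r,\qquad\operatorname{tail}(k)\le\frac{c_0D_R}m\mu_R. \tag{11}$$

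**Good events.** Fix a task. Let $\bar\Lambda=\Lambda+\widehat\Lambda$, with eigenvalues $\bar\lambda_i$, and put $\bar d(\mu)=\sum_i\min\{\bar\lambda_i/\mu,1\}$. With probability at least $0.99$, every task satisfies
$$\Lambda\preceq2\widehat\Lambda+\omega I,\qquad\bar d(\mu_r)\le4d(\mu_r)\quad(r\le R). \tag{12}$$
The first inequality is (F5). For the second, let $j=\#\{i:\lambda_i>\mu_r\}$. Scalar Bernstein gives $\sum_{i>j}\widehat\Lambda_{ii}\le2\operatorname{tail}(j)+\omega$. By Ky Fan's principle,
$$\mu_r\bar d(\mu_r)\le j\mu_r+\sum_{i>j}\bar\Lambda_{ii}\le3\mu_rd(\mu_r)+\omega .$$
Finally, $\omega\le\min\{\mu_r,1\}\le\mu_rd(\mu_r)$. A union bound over tasks and rounds proves (12).

Let $W$ be the positive part of $\Lambda-2\widehat\Lambda$. On (12), its $i$th eigenvalue is at most $\min\{\lambda_i,\omega\}$. Let $G$ be the task's rescaled block in round $r$, whose entries have variance $1/D_r$. By (F1) and (11),
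$$\|W^{1/2}G\|^2\le9\mu_r \tag{13}$$
except with probability $e^{-D_r/2}$. Let $\chi$ be the indicator of (13). Let $\Omega_r$ be the event that all tasks satisfy (12), and satisfy (13) in rounds $1,\dots,r$.

**One task in one round.** Write $\mu=\mu_r$. Let $e$ be $w_t$ minus the contribution of the earlier blocks. It is independent of $G$. In the eigenbasis of $\bar\Lambda$, define
$$J_\mu(e)=\inf_v\{\|e-v\|_{\bar\Lambda}^2+\mu\|v\|^2\}=\sum_i\frac{\mu\bar\lambda_i}{\mu+\bar\lambda_i}e_i^2 .$$

**Lemma 2.** *The task vector $\tau$ satisfies*
$$\mathbb E\big[\mathbf 1_{\Omega_{r-1}}\chi\,(\|e-G\tau\|_{\bar\Lambda}^2+\mu\|\tau\|^2)\big]\le C\big(\mathbb E[\mathbf 1_{\Omega_{r-1}}J_\mu(e)]+\nu\big).$$

*Proof.* Condition on all data and earlier blocks, and assume $\Omega_{r-1}$. In the eigenbasis of $\bar\Lambda$, the entries of $G$ are still independent Gaussians. Let $j=\#\{i:\bar\lambda_i>\mu\}$, which is at most $D_r/4$ by (11) and (12). Put $a=G_{\le j}^+e_{\le j}$, with $a=0$ if $j=0$. The inverse Wishart mean gives
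$$\mathbb E\|a\|^2=\frac{D_r}{D_r-j-1}\|e_{\le j}\|^2\le2\|e_{\le j}\|^2 .$$
The remaining rows are independent of $a$, and $\sum_{i>j}\bar\lambda_i\le\mu D_r$. Hence
$$\mathbb E\big[\|e-Ga\|_{\bar\Lambda}^2+\mu\|a\|^2\big]\le\sum_{i>j}\bar\lambda_ie_i^2+4\mu\|e_{\le j}\|^2\le8J_\mu(e). \tag{14}$$

Let $\Phi$ have the sample features as rows, and put $A=\Phi G/\sqrt N$. After $n$ steps of size $\eta$, with $\eta n=1/\mu$,
$$\tau-a=-(I-\eta A^\top A)^na+g(A^\top A)A^\top\frac{\Phi(e-Ga)+\varepsilon}{\sqrt N}, \tag{15}$$
where $g(z)=(1-(1-\eta z)^n)/z\le\min\{1/\mu,1/z\}$. On the spectrum of $A^\top A$,
$$(z+\mu)(1-\eta z)^{2n}\le\mu,\qquad(z+\mu)zg(z)^2\le\frac{4z}{z+\mu}.$$
With $\|v\|_*^2=\|Av\|^2+\mu\|v\|^2$, we obtain
$$\|\tau-a\|_*^2\le3\mu\|a\|^2+12\|e-Ga\|_{\bar\Lambda}^2+\frac{12}N\varepsilon^\top AA^\top(AA^\top+\mu I)^{-1}\varepsilon . \tag{16}$$

The last term is nonnegative and does not involve $e$. To bound its contribution, enlarge $\Omega_{r-1}$ to the event (12), and condition only on the features. Assumption 4.3, the identity $\mathbb E_GAA^\top=\Phi\Phi^\top/N$, and Jensen's inequality bound its expectation by
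$$\frac{12\sigma^2}N\operatorname{tr}\big[\widehat\Lambda(\widehat\Lambda+\mu I)^{-1}\big]\le48\nu .$$
Since $\bar\Lambda\preceq3\widehat\Lambda+W$, event (13) gives $\|Gv\|_{\bar\Lambda}^2\le9\|v\|_*^2$ for every $v$. Combining this with (14) and (16) proves the lemma. ∎

**Adding the vectors.** Let $e_{t,r}$ be the residual of task $t$ before round $r$, and set
$$\alpha_r=\frac1m\sum_t\mathbb E[\mathbf 1_{\Omega_{r-1}}J_{\mu_r}(e_{t,r})].$$
In the definition of $J_\omega(w_t)$, take $v$ to be the restriction of $w_t$ to $\{i:\lambda_i>\omega\}$. This gives $\alpha_1\le2m^{-1}\sum_t\mathcal B_t(\omega)$.

For the rest of this subsection, $G_t$ denotes the current rescaled block. Put $\tilde\tau_t=\mathbf 1_{\Omega_{r-1}}\chi_t\tau_t$ and $\zeta_t=\sum_{t'\ne t}\tilde\tau_{t'}$. Given the data and earlier blocks, the $\tilde\tau_t$ are independent. Each is odd in $G_t$, and so has mean zero. By Lemma 2,
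$$\mathbb E\|\zeta_t\|^2\le Cm(\alpha_r+\nu)/\mu_r. \tag{17}$$
The vector $\zeta_t$ is conditionally independent of $G_t$. Thus (11), (12) and (17) give, for $r<R$,
$$\mathbb EJ_{\mu_{r+1}}(G_t\zeta_t)\le\frac{4\mu_{r+1}d(\mu_{r+1})}{D_r}\mathbb E\|\zeta_t\|^2\le C(\alpha_r+\nu).$$
On $\Omega_r$, we have $e_{t,r+1}=(e_{t,r}-G_t\tau_t)-G_t\zeta_t$. Since $J_\mu\le\|\cdot\|_{\bar\Lambda}^2$, it follows that
$$\alpha_{r+1}\le C(\alpha_r+\nu). \tag{18}$$

**The last round.** Let $T_t$ consist of the rows of $\Lambda^{1/2}G_t$ after the first $2k$, and stack these matrices into $T$. Suppose $k\ge1$. By (F1), (11), and $k\lambda_{2k}\le\operatorname{tail}(k)$, except with probability $2e^{-cD_R}$,
$$\sigma_{\min}(F)\ge\tfrac12,\qquad k\|T\|^2\le C\operatorname{tail}(k). \tag{19}$$
The update $\Delta$ in (5) then satisfies $F_t(\Delta-\tau_t)=0$. On $\Omega_R$ and (19),
$$\sum_t\|G_t(\Delta-\tau_t)\|_\Lambda^2\le2\sum_t\|T_t\zeta_t\|^2+\frac{C\operatorname{tail}(k)}k\sum_t\|F_t\zeta_t\|^2 .$$
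For $k=0$, the same inequality holds without the second term. In both cases the right side has expectation at most
$$\frac{C\operatorname{tail}(k)}{D_R}\sum_t\mathbb E\|\zeta_t\|^2\le Cm(\alpha_R+\nu).$$
Together with Lemma 2 and (18), this bounds the expected risk on the good events by the right side of (6).

Events (13) and (19) fail with total probability at most $3m^2e^{-cC_0m}$, which is below $0.01$ for large $C_0$. Markov's inequality at level $0.05$ proves (6).

**Communication.** The task vectors have at most $D$ entries in total, and $F_t$ has $2kD_R\le2bD$ entries.

For rounding, put $Q=\kappa D/\omega$. By Markov's inequality, with probability at least $0.99$, all of $\|\bar\Lambda^{1/2}G_t\|_F$, $\|F_t\|_F$ and the root mean squares of $Y-f_{\rm PT}(X)$ are at most $Q^C$. We also have $\|g(A^\top A)A^\top\|\le\omega^{-1/2}$. By (15), each task vector is therefore an affine function of the current parameter, with coefficients of norm at most $Q^C$.

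All transmitted numbers are consequently at most $Q^{CR}$, and an error grows by at most $Q^C$ per round. The pseudoinverse is Lipschitz on $\{\sigma_{\min}\ge1/4\}$. Hence rounding to $CR\log Q$ bits changes $\sqrt{\mathcal E}$ by at most $\sqrt\omega$. ∎

### A.3 Proof of Lemma 1

Scale so that $\rho=1$. At most $n\|K\|_F^2$ singular values of $K$ exceed $n^{-1/2}$. Remove them from $K$ and add their left singular vectors to $\mathcal V$. This enlarges $\mathcal V+K\mathbb B$, so we may assume
$$\dim\mathcal V\le\frac n{12\log\Gamma},\qquad\|K\|\le n^{-1/2},\qquad\|K\|_F\le1 .$$
Condition (7) also gives $n\ge12\log\Gamma$. In particular, $n\ge9$ and $\Gamma\ge18$.

If $Z$ is independent of $(\mathcal V,K)$, then (F1) gives $\|ZK\|\le3$ and $\sigma_{\min}(Z|_{\mathcal V})\ge\sqrt n/4$ with probability at least $1-2\delta$. Writing $\theta=v+K\xi$, we get $\|Zv\|\le4$ and hence $\|\theta\|\le17/\sqrt n$. This proves the last assertion. We now treat the general case.

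**Step 1: Controlling $ZK$.** Suppose $K\not\equiv0$. Apply (F3) conditionally on $\Pi$. This produces a matrix $Z'$, built from $(Z,\Pi)$ and fresh randomness, that is standard Gaussian given $\Pi$ and satisfies $\mathbb E\|Z-Z'\|_F^2\le2M$. It is independent of $(\Pi,\mathcal V,K)$.

Put $u=\lceil2M/(\delta n)\rceil\le n/2$. Let $P_0$ project off the top $u$ left singular vectors of $Z-Z'$. By Markov's inequality and (F1), with probability at least $1-3\delta$,
$$\|P_0(Z-Z')\|\le\sqrt n,\qquad\|Z'K\|\le3,\qquad\|Z\|\le\Gamma .$$
On this event,
$$\|P_0ZK\|\le4,\qquad\|Z\|\le\Gamma. \tag{20}$$
If $K\equiv0$, take $u=0$ and $P_0=I$. Then (20) again holds with this probability.

**Step 2: Discretization.** The projections of rank $n-u$ have a $1/(2\Gamma^2)$-net in operator norm of size at most $\Gamma^{3nu}$. This follows from the volume bound for orthonormal $n\times u$ frames. Let $P$ be a nearest net point to $P_0$.

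For each subspace $\mathcal V$, choose a $1/\Gamma$-net $\mathcal N(\mathcal V)$ of its ball of radius $2\Gamma$, with
$$|\mathcal N(\mathcal V)|\le\Gamma^{3\dim\mathcal V}\le e^{n/4}.$$
Call a vector $v$ *flat* if $\|PZv\|\le7$.

Assume (20), and let $\theta=v+K\xi$ satisfy the constraints of the lemma. Then $\|v\|\le2\Gamma$. Its nearest net point $v'$ satisfies $\|P_0Zv'\|\le1+4+1$ and $\|Zv'\|\le2\Gamma^2$. Consequently,
$$v'\text{ is flat},\qquad\|\theta-v'\|\le2/\sqrt n. \tag{21}$$

**Step 3: Collecting flat vectors.** Put
$$r=\Big\lceil6u\log\Gamma+\frac{M+1}{\delta n}\Big\rceil,\qquad J=r\lceil1/\delta\rceil .$$
Given $\Pi$, draw $\mathcal V_1,\dots,\mathcal V_J$ from the conditional law of $\mathcal V$, independently of each other and of everything else.

Start with $\mathcal W_0=\{0\}$. If $\mathcal N(\mathcal V_j)$ contains a flat vector farther than $C_2/\sqrt n$ from $\mathcal W_{j-1}$, adjoin the first such vector to form $\mathcal W_j$, and call $j$ a *growth step*. Otherwise put $\mathcal W_j=\mathcal W_{j-1}$.

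If there are at least $r$ growth steps, the following event $E$ occurs. There are a net projection $P'$, indices $j_1<\dots<j_r$, and vectors $v_i\in\mathcal N(\mathcal V_{j_i})$ such that
$$\|P'Zv_i\|\le7,\qquad\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)>C_2/\sqrt n\qquad(i\le r).$$
This event depends only on $Z$ and $\mathcal V_1,\dots,\mathcal V_J$.

Let $\mathbb Q$ be the law under which $Z$ and $(\mathcal V_j)_{j\le J}$ are independent with their given marginals. Fix $P'$ and vectors satisfying the distance conditions. Given $Zv_1,\dots,Zv_{i-1}$, the vector $P'Zv_i$ is an isotropic Gaussian in dimension at least $n/2$, with variance at least $C_2^2/n$ per coordinate. A nonzero mean only decreases its probability of lying in a centered ball. By (F2), this probability is at most $e^{-2n}$ when $C_2$ is large.

Since $\binom Jr\le(2e/\delta)^r\le\Gamma^r\le e^{nr/12}$, a union bound gives
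$$\mathbb Q(E)\le\Gamma^{3nu}\binom Jr e^{nr/4}e^{-2nr}\le e^{-nr}.$$
Data processing gives $I(Z;\mathcal V_1,\dots,\mathcal V_J)\le M$. By (F4), $\mathbb P(E)\le(M+1)/(nr)\le\delta$.

**Step 4: Replacing a copy by the original.** The expected number of growth steps is at most $r+\delta J\le2\delta J$. Hence some deterministic $j$ is a growth step with probability at most $2\delta$. Set $\mathcal W=\mathcal W_{j-1}$. Its dimension is at most $J$, which gives the stated bound.

The tuples $(Z,P,\mathcal W,\mathcal V_j)$ and $(Z,P,\mathcal W,\mathcal V)$ have the same law. So with probability at least $1-2\delta$, every flat vector in $\mathcal N(\mathcal V)$ lies within $C_2/\sqrt n$ of $\mathcal W$. Combining this with (21) proves the lemma. ∎

### A.4 Proof of Theorem 2

Condition on the public randomness. Write
$$p^+=\ell^{16}p,\qquad b^+=\ell^{16}b,\qquad\omega_a=\omega_a(p^+,b^+),\qquad s=\ell^{-4}m\min_t\mathcal B_t(\omega_R).$$
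Assume $s>0$, and call $\theta$ *accurate* if $m\mathcal E(\theta)\le s$. We show that $\widehat\theta$ is accurate with probability at most $0.1$. Since $D$ is large, $\ell$ exceeds any fixed constant.

**Removing the targets.** Take any $n+1$ fixed rows of the arrays $G_t$ whose eigenvalues are at least $\mu$. Multiply the stacked rows by $\sqrt D$, and then by a fixed $n\times(n+1)$ matrix with orthonormal rows that annihilates the corresponding target entries. The result $Z$ is standard Gaussian. The contribution of these rows to $m\mathcal E(\theta)$ is at least
$$\mu\|Z\theta\|^2/D. \tag{22}$$

**An initial norm bound.** Divide the rows of each task into consecutive blocks of size $5D$. By (F1) and (22), block $j$ contributes at least $\lambda_{5Dj}\|\theta\|^2/4$ for all $\theta$, except with probability $e^{-D/8}$. By Markov's inequality, with probability at least $1-2e^{-D/8}$, the exceptional blocks carry at most half of the total weight $m\sum_j\lambda_{5Dj}$. Since $5D\sum_j\lambda_{5Dj}\ge\operatorname{tail}(5D)$, every accurate $\theta$ then satisfies
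$$\|\theta\|^2\le\frac{40sp}{\operatorname{tail}(5D)}\le\frac{40s}{\lambda_{6D}}. \tag{23}$$
All conclusions below are asserted on this event. We do not condition on it.

**Groups of tasks.** Put $m'=\lfloor m/(R+2)\rfloor$. For $a=1,\dots,R$, let $I_a$ be the first $m'$ speakers in round $R+1-a$ who are outside $I_1\cup\dots\cup I_{a-1}$. Let $\Pi_a$ be the board just after the last of them speaks in that round, and let $\Pi_0$ be the final board. Choose two further disjoint groups $I_{R+1},I_{R+2}$ of size $m'$.

These choices have the following properties.

- Every $\Pi_a$ has entropy at most $M=bDm=bpm^2$.
- For $a\le R$, no member of $I_a$ speaks between $\Pi_a$ and $\Pi_{a-1}$.
- No member of $I_{R+1}\cup I_{R+2}$ has spoken in $\Pi_R$.
- Given any $\Pi_a$, the private inputs are independent, because the inputs consistent with a given board form a product set.

For $a\le R$, call a pair $(\mathcal V,K)$ *admissible for $I_a$* if it is a function of $\Pi_{a-1}$, private inputs outside $I_a$, and fresh randomness. Given $\Pi_a$, the board $\Pi_{a-1}$ is a function of inputs outside $I_a$. An admissible pair is therefore conditionally independent of $(G_t)_{t\in I_a}$ given $\Pi_a$.

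For $\omega\in(0,\infty]$, put $\Sigma(h,\omega)=\sum_{i>h}\min\{\lambda_i,\omega\}$.

**Lemma 3.** *Let $h\ge\ell^4$ be an integer. Let $(\mathcal V,K)$ be admissible for $I_a$, with*
$$\dim\mathcal V\le mh/\ell^4,\qquad\|K\|_F^2\le sD/\omega .$$
*Suppose $\omega=\infty$ or $h\ge\ell^3\sqrt{bp}$. Then there is a subspace $\mathcal W$, determined by $\Pi_a$, $(G_t)_{t\in I_a}$ and fresh randomness, with*
$$\dim\mathcal W\le\ell^6+\ell^7bD/h .$$
*Except with probability $5\ell^{-2}$, every accurate $\theta\in\mathcal V+K\mathbb B$ satisfies*
$$\operatorname{dist}(\theta,\mathcal W)^2\le\frac{\ell^6sp}{\Sigma(h,\omega)} .$$
*If admissibility is replaced by independence from $(G_t)_{t\in I_{R+1}}$, the conclusion holds with $\mathcal W=\{0\}$.*

*Proof.* Write $\Sigma=\Sigma(h,\omega)$. If $\operatorname{tail}(5D)\ge\Sigma/2$, take $\mathcal W=\{0\}$ and use (23). Otherwise, comparison with the harmonic sum gives an integer $h<k\le5D$ such that
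$$k\mu\ge\frac{\Sigma}{2\log(5D)}\ge\frac\Sigma\ell,\qquad\mu=\min\{\lambda_k,\omega\}.$$
Form $Z$ as in (22) from the first $k$ rows of every task in the group. It has $n=m'k-1\ge mk/\ell$ rows. Apply Lemma 1 with
$$\delta=\ell^{-2},\qquad\rho^2=\ell^3sD/\mu,\qquad\Gamma=(D/\lambda_{6D})^8 .$$

We check its hypotheses. Since $n\le5D^2$ and $\ell\le D^2/\lambda_{6D}$, we have $\Gamma\ge nD/\delta$. Also $\log\Gamma\le3\ell$, while the left side of (7) is at most $3n/\ell^3$. If $\omega=\infty$, then $K\equiv0$. Otherwise $M\le m^2h^2/\ell^6\le n^2/\ell^4\le\delta n^2/8$. Finally, (22) and (23) give $\|Z\theta\|\le\rho$ and $\|\theta\|\le\Gamma\rho$ for accurate $\theta$.

The resulting dimension is at most $C\ell^5(1+\ell bD/h)$. The squared distance is at most $C\rho^2/n\le C\ell^5sp/\Sigma$. ∎

We now construct pairs $(\mathcal V_a,K_a)$ for $a=1,\dots,R$. Each is determined by $\Pi_a$, $(G_t)_{t\in I_a}$ and fresh randomness, and satisfies
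$$\dim\mathcal V_a\le\ell^7m\sqrt{bp},\qquad\|K_a\|_F^2\le sD/\omega_a. \tag{24}$$
Outside the exceptional events of Lemma 3, an accurate $\widehat\theta$ will lie in $\mathcal V_a+K_a\mathbb B$.

**Step 1: The last round.** Let $J\ge0$ be minimal with $2^J\ge\sqrt{p/b}$. Put $h_j=2^j\lceil\ell^4b\rceil$ for $0\le j\le J$. Apply Lemma 3 to $(\operatorname{span}\widehat\theta,0)$ and $I_1$, with $h=h_j$ and $\omega=\infty$. This gives subspaces $\mathcal W_j$ such that, for accurate $\widehat\theta$,
$$\dim\mathcal W_j\le\ell^7D2^{-j},\qquad\operatorname{dist}(\widehat\theta,\mathcal W_j)^2\le\varrho_j^2:=\frac{\ell^6sp}{\operatorname{tail}(h_j)} .$$

Set $\mathcal S_j=\mathcal W_j+\dots+\mathcal W_J$ and $\mathcal S_{-1}=\mathbb R^D$. Let $Q_j$ project onto $\mathcal S_{j-1}\cap\mathcal S_j^\perp$. Then $\operatorname{rank}Q_j\le2\ell^7D2^{-j}$ and $\|Q_j\widehat\theta\|\le\varrho_j$. Thus $\widehat\theta\in\mathcal V_1+K_1\mathbb B$, where
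$$\mathcal V_1=\mathcal W_J,\qquad K_1=\sqrt{J+1}\sum_{j=0}^J\varrho_jQ_j .$$

The pair $k=h_j$, $u=p^+2^{-j}$ is feasible in (2) for $(p^+,b^+)$, and $k\le u/2$. Hence $\operatorname{tail}(h_j)\ge\omega_1p^+2^{-j-1}$. Since $J+1\le\ell$,
$$\|K_1\|_F^2\le2\ell^{15}sD\max_j\frac{p2^{-j}}{\operatorname{tail}(h_j)}\le\frac{4sD}{\ell\omega_1}.$$
Also $D2^{-J}\le m\sqrt{bp}$. This proves (24) for $a=1$.

**Step 2: Earlier rounds.** From now on, fix $h=\lceil\ell^{11}\sqrt{bp}\rceil$. For every $\omega\le\omega_1$,
$$\Sigma(h,\omega)\ge h\omega,\qquad\Sigma(h,\omega)\ge\tfrac12p^+\Psi_{p^+}(\omega). \tag{25}$$
The first inequality is immediate if $\lambda_{2h}\ge\omega$. Otherwise $\Sigma(h,\omega)\ge\operatorname{tail}(2h)\ge h\omega_1$, because $(k,u)=(2h,3h)$ is feasible in (2). The second follows from the first and $p^+\Psi_{p^+}(\omega)\le h\omega+\Sigma(h,\omega)$.

For $a<R$, the pair $(\mathcal V_a,K_a)$ is admissible for $I_{a+1}$. Apply Lemma 3 with $\omega=\omega_a$, and put
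$$\mathcal V_{a+1}=\mathcal W,\qquad K_{a+1}=\Big(\frac{\ell^6sp}{\Sigma(h,\omega_a)}\Big)^{1/2}I .$$
Then $\dim\mathcal V_{a+1}\le\ell^6+\ell^{-4}m\sqrt{bp}$. By (25), $\|K_{a+1}\|_F^2\le2\ell^{-10}sD/\omega_{a+1}$. This proves (24) for $a+1$.

**Step 3: Tasks that have not spoken.** The pair $(\mathcal V_R,K_R)$ is independent of the arrays in $I_{R+1}\cup I_{R+2}$. By the last assertion of Lemma 3 and (25), an accurate $\widehat\theta$ satisfies
$$\|\widehat\theta\|^2\le\frac{\ell^6sp}{h\omega_R}. \tag{26}$$

For a set $I$ of tasks and a level $\omega$, define
$$y_{t,i}=\min\{\lambda_i,\omega\}w_{t,i},\qquad B=\sum_{t\in I}\mathcal B_t(\omega),\qquad z=\sum_{t\in I}G_t^\top y_t .$$
The vector $z$ is a centered isotropic Gaussian with coordinate variance at most $\omega B/D$. Moreover, $B=\sum_{t\in I}\langle y_t,w_t\rangle$ and $\sum_{t\in I}\sum_iy_{t,i}^2/\lambda_i\le B$. By Cauchy–Schwarz, every $\theta$ with $m\mathcal E(\theta)\le s$ satisfies
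$$B\le\sqrt{Bs}+\langle z,\theta\rangle. \tag{27}$$

Take $I=I_{R+2}$ and $\omega=\omega_R$, and let $P$ project onto $\mathcal V_R$. For $\widehat\theta\in\mathcal V_R+K_R\mathbb B$,
$$\langle z,\widehat\theta\rangle\le\|Pz\|\,\|\widehat\theta\|+\|K_R^\top(I-P)z\|.$$
Independence and (24) give
$$\mathbb E\|Pz\|^2\le\frac{\omega_RBh}{\ell^4p},\qquad\mathbb E\|K_R^\top(I-P)z\|^2\le Bs .$$
Outside an event of probability $0.01$, Markov's inequality, (26) and (27) show that accuracy of $\widehat\theta$ implies $B\le C\ell^2s$. But $B\ge m'\min_t\mathcal B_t(\omega_R)\ge\ell^3s$, a contradiction.

We used Lemma 3 at most $2\ell$ times. The total exceptional probability is at most $10/\ell+2e^{-D/8}+0.01\le0.1$. This proves (8).

If $b=p$, the deterministic pair $(\mathbb R^D,0)$ satisfies (24). Step 3 then applies to every accurate $\theta$ at once, without reference to a protocol. ∎

## Appendix B Task Arithmetic

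### B.1 Proof of Theorem 3

**Solving the recursion.** We have $\operatorname{tail}(k)\asymp(k+1)^{1-2\beta}$. For $1\le b\le p$, feasibility in (2) requires $k\le\sqrt{bp}$ and $u\le\min\{p,bp/k\}$. Treating $k\le b$ and $k>b$ separately gives
$$\frac1{\omega_1(p,b)}\lesssim\max\{pb^{2\beta-1},(pb)^\beta\}.$$
The choices $(k,u)=(\lfloor b/2\rfloor,p)$ and $(\lfloor\sqrt{bp}/2\rfloor,\sqrt{bp})$ give the reverse inequality.

For $\omega\le1$, we have $\Psi_p(\omega)\asymp\omega^q/p$. Hence
$$p^{2\beta}\omega_{r+1}\asymp(p^{2\beta}\omega_r)^q .$$
It follows that $\omega_R(p,b)$ has the order of the second term in (9). The constants are uniform in $R$, since $\sum_jq^j<\infty$. Starting instead from $\omega_1(p,0)=1/p$ gives $\omega_R(p,0)\asymp p^{-\gamma_R}$.

**Upper bounds.** Put $b'=b/(C_1R\log D)$, so that $1\le b'\le p^-$. Apply Theorem 1 with parameter $b'$ and
$$\omega=\max\{\omega_R(p^-,b'),\ C(\log D)N^{-2\beta/(2\beta+1)}\}.$$
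If $\omega>1$, output zero instead. We have $\mathcal B_t(\omega)\le\omega$ and $d(\omega)/N\lesssim\omega$. Since $\omega\ge D^{-C}$, the rounded messages fit in $bD$ bits when $C_1$ is large. This proves the upper bound in (9).

Taking $b'=0$ proves (10). Taking $R=1$ and $b'=p^-$, with no bit restriction, gives the joint-training upper bound.

**Lower bounds.** Take every $w_t$ to be the first coordinate vector. Then $\mathcal B_t(\omega)\asymp\omega$ for $\omega\le1$. Since $\ell\asymp R\log D$, Theorem 2 gives the second term of (9). Its case $b=p$ gives $p^{-2\beta}$ for joint training.

For the first term, let $k=\lceil CN^{1/(2\beta+1)}\rceil$. Consider targets with entries $\pm k^{-1/2}$ on $k<i\le2k$ and zero elsewhere. The Varshamov–Gilbert bound gives at least $e^{mk/8}$ joint sign patterns at pairwise Hamming distance at least $mk/4$. Any two satisfy
$$\frac1m\sum_t\|w_t-w_t'\|_\Lambda^2\ge\lambda_{2k}.$$
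The relative entropy between their data laws is at most $2Nm\lambda_k\le mk/100$. By Fano's inequality, every estimator has risk at least $\lambda_{2k}/4\asymp N^{-2\beta/(2\beta+1)}$ with probability at least $1/2$ for some pattern. ∎

### B.2 Proof of Corollary 1

Theorem 3 gives everything except the lower bound $c/p$ for additive rules. Take every $w_t$ to be the first coordinate vector. Suppose an additive rule has $m\mathcal E\le s$ with probability at least $0.9$, and fix public randomness for which this holds.

Split the tasks into sets $I$ and $I^c$, each of size at least $m/3$. Let $a$ and $v$ be their respective sums of task vectors. Let $a'$ be the sum obtained from an independent copy of the inputs in $I$. Define $B$ and $z$ as in (27), with $\omega=1/p$. Consider the following events.

1. With probability at least $0.8$, both runs have total risk at most $s$. Then $\sum_{t\in I^c}\|G_t(a-a')\|_\Lambda^2\le4s$.
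2. With probability at least $0.95$, this sum is at least $c\|a-a'\|^2/p$. This follows from (F2), since $a-a'$ is independent of the arrays in $I^c$.
3. With probability at least $0.95$, $\|z\|^2\le20B/p$.
4. With probability at least $1/2$, $\langle z,a'+v\rangle\le0$, by independence and symmetry.

All four hold together with positive probability. On their intersection,
$$\langle z,a+v\rangle\le\|z\|\,\|a-a'\|\le C\sqrt{Bs}.$$
Then (27) gives $s\ge cB\ge c'm/p$. ∎

### B.3 Proof of Corollary 2

For $R=\lceil\log\log D/\log(1/q)\rceil$, we have $p^{2\beta q^R}\le e^{2\beta}$ and $C^R=(\log D)^{O(1)}$. Thus (10) gives the required risk.

Conversely, suppose a smaller $R$ attains risk $(\log D)^Ap^{-2\beta}$. The lower bound in Theorem 3 requires
$$q^{R-1}\log(p/b)=O(\log\log D).$$
Since $\log(p/b)\asymp\log D$, this gives
$$R\ge\frac{\log\log D-O(\log\log\log D)}{\log(1/q)} .\qquad∎$$
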